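\documentclass[11pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\opt}{\mathcal{O}}
\newcommand{\dga}{\mathcal{G}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Analysis of Greedy Online Mobile Facility Location\\ on Uniform Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized online mobile facility location (G-OMFL), $k$ facilities move on a uniform metric to serve requests that arrive one by one and never leave. The saving from an extra facility at a node diminishes with the number of facilities there and grows with the number of requests. Ghodselahi and Kuhn showed that a greedy algorithm keeps the service cost within an additive $\beta$ of optimal and, for $\beta=\Omega(k+k/\eps)$, is $(1+\eps)$-competitive up to an additive $O(k\log k+\beta)$.

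We give a short, self-contained proof of both parts of their main theorem, for the same algorithm and the same cost functions. The proof follows a single facility and uses two elementary lemmas and the inequality $y\geq 1+\ln y$. It yields explicit constants: whenever $\beta\geq k/\eps$, the additive term is at most $\beta+k+k\ln k/(1+\ln(\eps\beta/k))$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a provider runs $k$ movable service units and gains subscribers at various sites. Every subscriber stays, so a placement that is good today may be poor once more subscribers have joined. The provider wants to remain close to the best placement at all times without paying for many relocations.

Ghodselahi and Kuhn~\cite{GK15,GK23} studied this trade-off when all relocations have the same price. Their main theorem says that a natural rule works well: wait until the service cost is too high, and then make the best single moves until it is acceptable again. In this paper, we give a simpler proof of that theorem.

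\para{Paper Outline} The remainder of this section contains the model, the theorem, and a comparison with earlier work. The proof is in Section~\ref{sec:ub}. Section~\ref{sec:conclusion} closes with an open question.

\subsection{Problem Definition}\label{sec:problem}

An instance of G-OMFL has a finite set $V$ of nodes and $k\geq1$ facilities. A \emph{configuration} $F=(f_v)_{v\in V}$ consists of non-negative integers with sum $k$. At each time $t=1,2,\dots$, a request arrives at some node, after which an algorithm may move facilities. We write $r_{v,t}$ for the number of requests that have arrived at $v$ by time $t$, and $[k]$ for $\{1,\dots,k\}$. At time $0$, all algorithms are in the same given configuration.

\para{Service Cost} A node $v$ with $x$ facilities and $y$ requests costs $\sigma_v(x,y)\geq0$. The service cost of $F$ and the \emph{optimal service cost} at time $t$ are
\[
S_t(F):=\sum_{v\in V}\sigma_v(f_v,r_{v,t})
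\qquad\text{and}\qquad
S_t^*:=\min_F S_t(F).
\]

\para{Movement Cost} Moving one facility to another node costs $1$. For an algorithm $\alg$, let $M_t^\alg$ be its movement cost up to time $t$, and let $S_t^\alg$ be the service cost of its configuration at the end of step $t$. Its total cost is $\cost_t^\alg:=S_t^\alg+M_t^\alg$. The only fact we need about an optimal offline algorithm $\opt$ is that $\cost_t^\opt\geq S_t^*$.

\para{Service Cost Function Properties} For every node $v$ and all $i\geq1$ and $y\geq0$, the saving $\sigma_v(i-1,y)-\sigma_v(i,y)$ due to the $i$-th facility is assumed to be
\begin{center}
(P1) non-negative,\qquad (P2) non-increasing in $i$,\qquad (P3) non-decreasing in $y$.
\end{center}
The model of~\cite{GK23} also requires $\sigma_v$ itself to be non-decreasing in $y$, which we do not use. The \emph{basic} cost function charges $1$ for each request at a node without a facility.

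\subsection{Our Results}\label{sec:results}

The \emph{dynamic greedy allocation} algorithm (DGA) of~\cite{GK23}, denoted by $\dga$, is a deterministic online algorithm. Given parameters $\alpha\geq1$ and $\beta>0$, it ensures $S_t^\dga<\alpha S_t^*+\beta$ after every request. We prove the main theorem of Ghodselahi and Kuhn \cite[Theorem~1.2]{GK23} in the following explicit form. The base of $\log$ may be $2$ or $e$.

\begin{theorem}\label{thm:main}
Let $\alpha=1$, $\eps>0$, and $\beta\geq k/\eps$. For every G-OMFL instance and every time $t\geq0$,
\begin{equation}\label{eq:moves}
M_t^\dga\ \leq\ k+\frac{\eps S_t^*+k\ln k}{1+\ln(\eps\beta/k)}.
\end{equation}
Moreover, the total cost of DGA satisfies the following bounds.
\begin{itemize}
\item For all such $\eps$ and $\beta$,
\[
\cost_t^\dga\leq(1+\eps)\cdot\cost_t^\opt+k\ln k+k+\beta.
\]
\item If $k\geq3$, $0<\delta\leq1$, $\beta\geq\frac{k\log k}{\log\log k}$, and $\eps\geq\frac{\log\log k}{\log^{1-\delta}k}$, then $\beta\geq k/\eps$ holds automatically, and
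\[
\cost_t^\dga\leq(1+\eps)\cdot\cost_t^\opt+(2+1/\delta)\cdot\beta.
\]
\end{itemize}
\end{theorem}

\begin{remark}
In~\cite{GK23}, the two hypotheses on $\beta$ read $\beta=\Omega(k+k/\eps)$ and $\beta=\Omega(k\log k/\log\log k)$. The additive terms are $O(k\log k+\beta)$ and, for constant $\delta$, $O(\beta)$. Theorem~\ref{thm:main} gives both statements with the constant $1$ inside $\Omega(\cdot)$. For a constant $c<1$, the same asymptotic cost bounds follow by running DGA with $\beta/c$ in place of $\beta$. The original analysis also needs $\beta\geq k/\eps$, and Remark~\ref{rem:tight} shows that this condition is necessary for DGA with integer $\beta$.
\end{remark}

\para{Choosing \boldmath$\alpha>1$} The main theorem concerns only $\alpha=1$. Ghodselahi and Kuhn also show that for $\alpha>1$ the movement cost is logarithmic in $S_t^*$. Remark~\ref{rem:alpha} derives a bound of this kind, for $\beta>0$, from our two lemmas.

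\subsection{Related Work}\label{sec:related}

The only earlier proof of the theorem that we know is the one of Ghodselahi and Kuhn~\cite{GK15,GK23}; see also the thesis~\cite{G18}. It cuts the execution into phases and, for $\alpha=1$, passes through seven lemmas. We keep two of its ideas. The first is that a greedy move with a small gain reveals a lot of demand that no configuration can cover \cite[Lemmas~2.2 and~2.3]{GK23}. The second is to bound $S_t^*$ from below by a sum of ratios whose product telescopes \cite[Lemmas~2.4--2.6]{GK23}. We do not use any of these lemmas.

The simplification comes from two changes. First, we look at the consecutive moves of \emph{one} facility. Progress is then immediate, because each move starts where the previous one ended. This removes the phases, the induction that carries two invariants across them, and the recurrence for the optimal service cost. Second, our ratios are formed from integers in $[k]$, whereas those of~\cite{GK23} are formed from the smallest gains of the phases. We therefore need no upper bound on the gain of a move. This matters for general cost functions, since one request can raise the cost, and hence the gain of the next move, by an arbitrary amount. The auxiliary cost function of~\cite{GK23} is not needed either.

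Our other tools are standard. Splitting a separable convex cost into unit marginal values is classical in resource allocation~\cite{Fox66,IK88}. It turns DGA into a rule that exchanges the lightest member of a $k$-set for the heaviest non-member. Cohen et al.~\cite{CCDL13} use such exchanges to maintain stable top-$k$ sets. Chains of replacements with increasing weights are familiar from streaming algorithms for matching~\cite{FKMSZ05}.

Offline mobile facility location was introduced in~\cite{DHM07}. Nearby online models include consistent clustering~\cite{LV17}, which asks for a multiplicative approximation with few changes of centers, and clustering with movement cost~\cite{CHM26}. In the latter, service is paid for in every round, while G-OMFL counts only the current service cost.

\section{G-OMFL: An Upper Bound Analysis}\label{sec:ub}

\subsection{Algorithm Description}\label{sec:alg}

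After request $t$ arrives, DGA repeats the following step as long as its configuration $F$ satisfies $S_t(F)\geq\alpha S_t^*+\beta$: among all moves of a single facility, perform one that lowers $S_t(F)$ the most. Ties are broken by any fixed rule. Note that before every move we have
\begin{equation}\label{eq:gap}
S_t(F)-S_t^*\ \geq\ (\alpha-1)S_t^*+\beta\ \geq\ \beta.
\end{equation}

\subsection{Analysis Overview}\label{sec:overview}

Think of the basic cost function, and call the number of requests at a node its weight. If DGA moves while it is $d$ moves away from an optimal configuration, then the moving facility gains weight at least $\beta/d$. Also, $k+d$ nodes are at least as heavy as the node it leaves, so every configuration misses $d$ of them.

Now let $d_1,\dots,d_p$ be these distances for the moves of one facility. The two facts exhibit a staircase of requests that an optimal configuration must pay for. Its $j$-th step has height at least $\beta/d_{j-1}$ and width $d_j$. The ratios $d_j/d_{j-1}$ have product at least $1/k$, so their sum is at least $p-1-\ln k$. Hence a facility can move often only if $S_t^*$ is large.

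\subsection{Upper Bound Analysis}\label{sec:analysis}

Give each node $v$ the \emph{slots} $(v,1),\dots,(v,k)$. The \emph{weight} of slot $(v,i)$ at time $t$ is
\[
w_t(v,i):=\sigma_v(i-1,r_{v,t})-\sigma_v(i,r_{v,t}),
\]
and $w_t(X)$ denotes the total weight of a set $X$ of slots. By (P1)--(P3), weights are non-negative, non-increasing in $i$, and non-decreasing in $t$. A configuration $F$ \emph{occupies} the $k$ slots $(v,i)$ with $i\leq f_v$. All other slots are \emph{vacant}. Telescoping at each node gives
\begin{equation}\label{eq:slots}
S_t(F)=w_t(\text{slots vacant in }F)+\sum_{v\in V}\sigma_v(k,r_{v,t}),
\end{equation}
where the last sum is non-negative and does not depend on $F$.

Facilities are interchangeable, so we may treat those at a node as a stack. A departing facility leaves the highest occupied slot, and an arriving facility takes the lowest vacant one. Thus \emph{a facility stays in the same slot between two of its consecutive moves}.

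\subsubsection{Optimal Service Cost Analysis}

The first lemma describes a single move. Together with \eqref{eq:gap}, it shows that every move lowers the service cost by at least $\beta/k$, so the loop of DGA terminates.

\begin{lemma}\label{lem:move}
Suppose that $S_t(F)>S_t^*$. At time $t$, let $a$ be the smallest weight of a slot occupied by $F$, and let $b$ be the largest weight of a vacant slot. Then there is an integer $d\in[k]$ such that
\begin{enumerate}
\item[(i)] $b-a\geq(S_t(F)-S_t^*)/d$, and
\item[(ii)] at least $k+d$ slots have weight at least $a$, at time $t$ and at all later times.
\end{enumerate}
Further, every best move takes a facility from a slot of weight $a$ to a slot of weight $b$.
\end{lemma}

\begin{proof}
Let $A$ be the set of occupied slots, let $B$ be a set of $k$ heaviest slots, and put $d:=|B\setminus A|=|A\setminus B|\leq k$. No configuration occupies more weight than $w_t(B)$, so \eqref{eq:slots} gives
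\[
0<S_t(F)-S_t^*\leq w_t(B\setminus A)-w_t(A\setminus B)\leq d\,(b-a).
\]
Hence $d\geq1$, $b>a$, and (i) holds. The $k$ slots of $A$ have weight at least $a$, and therefore so do the $k$ slots of $B$. Since $|A\cup B|=k+d$ and weights never decrease over time, (ii) follows.

By \eqref{eq:slots}, a move gains at most $b-a$, with equality exactly when it goes from weight $a$ to weight $b$. Such a move exists. Indeed, weights are non-increasing in $i$, so $a$ is attained at the highest occupied slot of some node, $b$ is attained at the lowest vacant slot of some node, and $b>a$ forces these two nodes to differ.
\end{proof}

The second lemma combines the moves of one facility.

\begin{lemma}\label{lem:stairs}
Consider the first $p\geq1$ moves of one facility under DGA, and suppose that they all occur by time $t$. Let $a_j,b_j,d_j$ be the values of Lemma~\ref{lem:move} just before the $j$-th of these moves. Then
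\[
S_t^*\ \geq\ \sum_{j=2}^p(a_j-a_{j-1})\,d_j\ \geq\ \beta\sum_{j=2}^p\frac{d_j}{d_{j-1}}.
\]
\end{lemma}

\begin{proof}
In move $j\geq2$, the facility leaves the slot that it entered in move $j-1$. The weight of this slot has not decreased, so $a_j\geq b_{j-1}$. By Lemma~\ref{lem:move}(i) and \eqref{eq:gap},
\[
a_j-a_{j-1}\ \geq\ b_{j-1}-a_{j-1}\ \geq\ \beta/d_{j-1}.
\]
This proves the second inequality and shows that $0\leq a_1<\dots<a_p$.

Fix a configuration with service cost $S_t^*$, and let $N(x)$ be the number of its vacant slots that have weight at least $x$ at time $t$. Only $k$ slots are occupied, so Lemma~\ref{lem:move}(ii) gives $N(x)\geq d_j$ for all $x\leq a_j$. By \eqref{eq:slots},
\[
S_t^*\ \geq\ \int_0^\infty N(x)\,dx\ \geq\ \sum_{j=2}^p\int_{a_{j-1}}^{a_j}N(x)\,dx\ \geq\ \sum_{j=2}^p(a_j-a_{j-1})\,d_j.\qedhere
\]
\end{proof}

\subsubsection{DGA Total Cost}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
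At time $0$ no algorithm has moved and the bounds are trivial, so let $t\geq1$.\footnote{If moves are allowed at time $0$, then DGA also runs its loop at that time, and the proof covers $t=0$ unchanged.} Put $q:=\eps\beta/k\geq1$, and consider a facility that has moved $p\geq1$ times by time $t$. Lemma~\ref{lem:stairs}, the inequality $y\geq1+\ln y$, and $d_p/d_1\geq1/k$ give
\[
\frac{\eps S_t^*}{k}\ \geq\ \sum_{j=2}^p\frac{q\,d_j}{d_{j-1}}
\ \geq\ \sum_{j=2}^p\Big(1+\ln q+\ln\frac{d_j}{d_{j-1}}\Big)
\ \geq\ (p-1)(1+\ln q)-\ln k.
\]
So each facility moves at most $1+(\eps S_t^*/k+\ln k)/(1+\ln q)$ times. Summing over the $k$ facilities proves \eqref{eq:moves}. Adding $S_t^\dga<S_t^*+\beta$ and using $S_t^*\leq\cost_t^\opt$ and $\ln q\geq0$, we obtain
\[
\cost_t^\dga\ \leq\ (1+\eps)\cdot\cost_t^\opt+\beta+k+\frac{k\ln k}{1+\ln q}.
\]
The first cost bound follows at once. The hypotheses of the second give $q\geq\log^\delta k>1$ and $k\leq\beta$. The second bound then follows from
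\[
\frac{k\ln k}{1+\ln q}\ \leq\ \frac{k\log k}{\log q}\ \leq\ \frac{k\log k}{\delta\log\log k}\ \leq\ \frac{\beta}{\delta}.\qedhere
\]
\end{proof}

The following two remarks are not needed for the theorem.

\begin{remark}[The condition $\beta\geq k/\eps$]\label{rem:tight}
Let $\alpha=1$ and let $\beta$ be a positive integer. Take the basic cost function on $k+1$ nodes, start with the facilities on distinct nodes, and always request the node at which DGA has no facility. By induction on $j\geq1$, right after move $jk$ each node with a facility has $j\beta$ requests and the remaining node has $(j-1)\beta$. At that time, $\cost_t^\dga=(j-1)\beta+jk$ and $\cost_t^\opt\leq(j-1)\beta+1$. Letting $j\to\infty$ shows that a ratio of $1+\eps$, with an additive term independent of $t$, requires $\beta\geq k/\eps$.
\end{remark}

\begin{remark}[The case $\alpha>1$]\label{rem:alpha}
Let $\alpha>1$ and $\beta>0$. With the notation of Lemma~\ref{lem:stairs}, put $Y_j:=\beta+(\alpha-1)\sum_{i=2}^j(a_i-a_{i-1})d_i$. By that lemma and \eqref{eq:gap}, the service cost exceeds the optimum by at least $Y_j$ just before move $j$. Hence $a_{j+1}-a_j\geq b_j-a_j\geq Y_j/d_j$ for $j<p$, and the weighted AM--GM inequality gives
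\[
\frac{Y_{j+1}}{Y_j}\ \geq\ 1+(\alpha-1)\frac{d_{j+1}}{d_j}\ \geq\ \alpha\Big(\frac{d_{j+1}}{d_j}\Big)^{1-1/\alpha}.
\]
Multiplying these inequalities yields $\beta+(\alpha-1)S_t^*\geq Y_p\geq\beta\alpha^{p-1}/k$. Therefore
\[
M_t^\dga\ \leq\ k\Big(1+\log_\alpha k+\log_\alpha\big(1+(\alpha-1)S_t^*/\beta\big)\Big).
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The main theorem of Ghodselahi and Kuhn follows from a bound on the number of moves of each facility separately. The argument uses uniform distances, since it counts moves without regard to their length. It would be interesting to know whether following one facility also helps on hierarchically well-separated trees, which~\cite{GK23} proposes as the route to general metrics.

\end{document}
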